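# Learning by the pure accuracy measure over arbitrary label spaces: three dimensions and the sharp sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** A classifier may agree with the true labels by luck. The pure accuracy (PA), which coincides with Cohen's κ, removes this random consistency from the accuracy (A). Wang, Qian and Li showed that a binary hypothesis space of finite VC dimension can be learned by the PA. In this paper, we determine which hypothesis spaces can be learned by the PA over any countable label space, and at what cost. The answer differs from that for the A. Besides the Natarajan dimension $d_N$ and the DS dimension $d_{DS}$, it involves the largest one-versus-rest VC dimension $d_V$. If the labels other than the most frequent one have total probability at least $b$, then

$$O\left(\frac{d_N+d_V+\ln(1/\delta)}{b\varepsilon^2}+\frac{d_{DS}}{b\varepsilon}+\frac{d_V\ln(2+\log^*(1/\varepsilon))}{\varepsilon^2}\right)$$

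examples suffice to come within $\varepsilon$ of the best PA with probability $1-\delta$. The first two terms are necessary for every hypothesis space with $\max\{d_N,d_V\}\ge4$. The third term is necessary for some spaces, so its iterated logarithm cannot be removed.

**Keywords** Random consistency · Pure accuracy · Multiclass learning · Sample complexity

## 1 Introduction

A forecaster who always announces dry weather in a desert is usually right, although the forecast carries no information. A fair score should subtract the agreement that blind guessing would achieve. Wang et al. (2020) call this agreement the random consistency, and they call the corrected score the pure accuracy (PA).

The correction changes what a learner must do. Under the accuracy (A), all wrong predictions are equally bad. Under the PA, each prediction is charged for the frequency of the predicted label, so it matters which wrong label is chosen. With two labels there is no such choice. With many labels, we show that it changes which problems are learnable.

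### 1.1 Related work

The main theorem of Wang et al. (2020, Theorem 5) is a deviation bound from which they deduce the consistency of learning by the PA. For two labels, VC dimension $d$ and minority probability $b$, it requires a sample of order

$$\frac{d\ln(1/(b\varepsilon))+\ln(1/\delta)}{b^2\varepsilon^2}.\tag{1}$$

It also imposes a second lower limit on the sample size, which diverges as the smallest error probability in the space tends to zero. Wang et al. (2023) later tightened the generalization bound. For the balanced risk, Aghbalou et al. (2023) obtained bounds governed by the number of minority examples. Koyejo et al. (2014) and Narasimhan et al. (2015) reduced fractional measures to cost-sensitive problems, the latter by bisection. Della Vecchia (2026) bounded the regret of binary plug-in rules for such measures. We know of no earlier characterization of learnability for the multiclass PA.

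For the A, much more is known. Brukhim et al. (2022) proved that learnability is equivalent to finite DS dimension. Cohen et al. (2025) and Pabbaraju (2026) showed that the sample complexity is $d_{DS}/\varepsilon+(d_N+\ln(1/\delta))/\varepsilon^2$ up to polylogarithmic factors. Section 3 shows that neither result carries over to the PA.

Our proofs borrow several techniques. Menus come from Brukhim et al. (2022), and their construction by multiplicative weights from Cohen et al. (2025). We enumerate subsamples as in Hopkins et al. (2022) and compress by a minimax argument as in David et al. (2016). Zou (2026) used chaining with early stopping to remove logarithms for binary partial concepts; our chaining step is related, with a different stopping rule. The dual view of online regret follows Abernethy et al. (2009). The passage from leave-one-out guarantees to high probability follows Aden-Ali et al. (2023) and Dughmi et al. (2025), and our rounding adapts the validated threshold of Mathiasen et al. (2026).

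### 1.2 Contributions

The main new step splits the gain of a hypothesis into a part that behaves like an accuracy and a part dominated by its agreement with independent random labels. The second part is the random consistency of the whole hypothesis space, and it is the source of the iterated logarithm. The contributions are as follows.

- We prove the upper bound in the abstract for every countable label space, with no condition on the smallest error (Theorem 1).
- We prove that its first two terms are necessary for every space with $\max\{d_N,d_V\}\ge4$ (Theorem 2), and that its last term cannot be removed (Theorem 3).
- We conclude that a space is learnable by the PA exactly when $d_{DS}$ and $d_V$ are both finite (Corollary 1).

Section 2 gives the definitions and Section 3 gives two examples. Section 4 develops the learning rule, Section 5 studies its optimality, and Section 6 concludes. Borrowed statements carry a citation. Proofs are collected in the Appendix.

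## 2 Preliminaries

Let $\mathcal Y$ be a countable label space and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ contain at least two functions. We make the usual measurability assumptions, which are automatic for countable $\mathcal X$. The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ involve only absolute constants.

### 2.1 The definition of PA for many labels

For $(X,Y)\sim P$, put $p_a=P(Y=a)$. For a classifier $f$, define

$$A(f)=P(f(X)=Y),\qquad RA(f)=\mathbb E\,p_{f(X)},\qquad L=1-A,\qquad D=1-RA.$$

**Definition 1** (Cohen 1960; Wang et al. 2020) The pure loss is $PL(f)=L(f)/D(f)$, and the pure accuracy is $PA(f)=1-PL(f)$.

The *minority mass* is $b(P)=1-\max_ap_a$. Note that $D(f)\ge b(P)$ and that constant classifiers have $PL=1$.

**Definition 2** The sample complexity $N_{\mathcal H}(\varepsilon,\delta,b)$ is the least $N$ for which some learner, given $N$ independent examples from any $P$ with $b(P)\ge b$, outputs $\hat f:\mathcal X\to\mathcal Y$ with

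$$\mathbb P\Big\{PL(\hat f)>\inf_{h\in\mathcal H}PL(h)+\varepsilon\Big\}\le\delta .$$

The learner may be randomized, and $\hat f$ need not lie in $\mathcal H$. The space is *learnable by the PA* if this number is finite for all positive $\varepsilon,\delta,b$.

### 2.2 The three dimensions

**Definition 3** (Natarajan 1989; Daniely and Shalev-Shwartz 2014) The Natarajan dimension $d_N$ is the largest $m$ such that the patterns of $\mathcal H$ on some $m$ points contain a product of $m$ two-element sets. A *pseudo-cube* is a finite nonempty set of patterns in which each pattern has, for each coordinate, a neighbor differing from it in exactly that coordinate. The DS dimension $d_{DS}$ is the largest $m$ such that the patterns on some $m$ points contain a pseudo-cube.

**Definition 4** The one-versus-rest dimension is $d_V=\sup_{a\in\mathcal Y}\mathrm{VC}\{h^{-1}(a):h\in\mathcal H\}$.

Always $d_N\le d_{DS}$. For two labels, all three dimensions equal the VC dimension.

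Let $\log^*x$ be the number of applications of $\log_2$ needed to bring $x$ to at most 1. Put $\Lambda(x)=\ln(2+\log^*x)$ and $\Lambda_\varepsilon=\Lambda(\min\{|\mathcal Y|,1/\varepsilon\})$, and define

$$\Psi(\varepsilon,\delta,b)=\frac{d_N+d_V+\ln(1/\delta)}{b\varepsilon^2}+\frac{d_{DS}}{b\varepsilon},\qquad N_*(\varepsilon,\delta,b)=\Psi(\varepsilon,\delta,b)+\frac{d_V\Lambda_\varepsilon}{\varepsilon^2}.$$

## 3 On the difference between learning by A and learning by PA

Both examples are based on the Cantor class (Daniely and Shalev-Shwartz 2014).

**Example 1** (Learnable by A but not by PA) For each finite $T\subset\mathbb N$, let $h_T(x)=T$ if $x\in T$ and $h_T(x)=*$ otherwise. A label other than $*$ identifies the hypothesis, so $d_{DS}=1$ and the space is learnable by the A. The sets $h_T^{-1}(*)$ are all the cofinite sets, so $d_V=\infty$. By Theorem 2, the space is not learnable by the PA. The reason is that $h_T$ earns PA by withholding the label $*$ in the right places, even if the label $T$ never occurs.

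**Example 2** (Learnable by PA without uniform convergence) Replace $*$ at each point $x$ by a private label $*_x$. Now $d_{DS}=d_V=1$, so Theorem 1 applies. Let $X$ be uniform on $\{1,\dots,m\}$ and $Y=*_X$, with $m$ much larger than the sample size. If $T$ is the set of unseen points, then $h_T$ makes no training error, while its true PA is close to zero. Hence a uniform deviation bound cannot characterize learnability by the PA, and we study the excess pure loss directly.

## 4 Consistency analysis of learning by the pure accuracy measure

In this section the dimensions are finite. In the lemmas, $\varepsilon\le1/100$ and $\delta\le1/2$.

### 4.1 Finite approximations of the hypothesis space

A *menu* of size $M$ assigns to each $x$ a set $\mu(x)$ of at most $M$ labels.

**Lemma 1** *From $O((d_{DS}+\ln(1/\delta))2^J)$ examples of any distribution $P$, one can compute menus $\mu_1,\dots,\mu_J$, with $\mu_j$ of size $128\cdot4^j$, such that for each fixed $h\in\mathcal H$, with probability at least $1-\delta$,*

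$$P(h(X)=Y\notin\mu_j(X))\le2^{-j}\quad\text{for all }j\le J.$$

**Lemma 2** *Let $\mu$ be a menu of size $M$, $d\ge d_N$, $0<\theta\le1/2$ and $\ell=\ln(2M/\theta)$. From $O(d\ell^3/\theta)$ points of any distribution on $\mathcal X$, one can compute a set $F$ of classifiers with $\ln|F|\lesssim d\ell^3$ and the following property. For each fixed $h\in\mathcal H$, with probability at least $1-e^{-d\ell}$, some $f\in F$ satisfies*

$$P(h(X)\in\mu(X),\ f(X)\ne h(X))\le\theta.$$

### 4.2 The random consistency of a hypothesis space

**Lemma 3** *Let $c_a\in\{0\}\cup[\varepsilon,1]$ with $\sum_ac_a\le\beta\le1$. Let $y'_1,\dots,y'_n$ be independent, equal to $a$ with probability $c_a$ and to a blank symbol otherwise. For any $x_1,\dots,x_n$, writing $h_t=h(x_t)$,*

$$\mathbb E\sup_{h\in\mathcal H}\sum_{t:\,c_{h_t}>0}\big(\mathbf I\{y'_t=h_t\}-c_{h_t}-\varepsilon\big)\lesssim\varepsilon\beta n+\frac{d_N+d_V+\beta d_V\Lambda_\varepsilon}{\varepsilon}.$$

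Lemma 3 limits how well $\mathcal H$ can fit labels that ignore the features. It holds even where uniform convergence fails, as in Example 2.

### 4.3 The learning rule and its sample complexity

Fix two distinct labels, called $0$ and $a_0$. Take costs $c_a$ as in Lemma 3 with $c_0=c_{a_0}=0$, and $\rho>0$ with $\rho+c_a\le1$ for all $a$. Define

$$g(a,y)=\mathbf I\{a\ne0\}\big(\mathbf I\{y\ne0\}+\mathbf I\{y=a\}-\rho-c_a\big),\tag{2}$$

$$G(f)=\mathbb E\,g(f(X),Y),\qquad Q(f)=P(f(X)\ne0).$$

A *randomized classifier* $\pi$ assigns a finitely supported label distribution to each $x$, and $G(\pi)$ is defined by averaging. In the next two lemmas, assume $\beta/2\le P(Y\neq0)\le2\beta$.

**Lemma 4** *From $O(N_*(\varepsilon,\delta,\beta))$ examples, one can compute a randomized classifier $\pi$ such that for each fixed $h^*\in\mathcal H$ with $G(h^*)\ge0$, with probability at least $1-\delta$,*

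$$G(\pi)\ge G(h^*)-C\varepsilon\big(\beta+Q(h^*)\big).$$

**Lemma 5** *Given $\pi$ and $\tau\ge0$, there is a procedure that uses $O(\ln(1/\delta)/(\beta\varepsilon^2))$ examples and either returns a classifier $f$ or rejects. With probability at least $1-\delta$, any returned $f$ has $G(f)\ge\tau-\varepsilon\beta$, and the procedure does not reject if $G(\pi)\ge\tau+\varepsilon\beta$.*

Algorithm 1 combines these lemmas with a bisection on the value of the pure loss. Here $C_2$ is a large absolute constant, and every step uses fresh examples.

**Algorithm 1** Learning by the PA

1. Let $I$ be the least integer with $(3/4)^I\le\varepsilon$. For $1\le i\le I$, put $\Delta_i=(3/4)^{i-1}$, $\varepsilon_i=\Delta_i/(4C_2)$ and $\delta_i=\delta2^{i-I-3}$.
2. Compute label frequencies $\hat p$ from $\lceil C\ln(2/\delta)/(b\varepsilon_I^2)\rceil$ examples. Let $0$ be a most frequent label, let $a_0$ be a least frequent other label, and put $\beta=1-\hat p_0$. Set $l=0$ and $\hat f\equiv0$. If $\beta<b/2$, output $\hat f$.
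3. For $i=1,\dots,I$:
   - Put $\lambda=l+\Delta_i/2$ and $\rho=1-\lambda\hat p_0+\lambda\hat p_{a_0}$.
   - For $a\ne0$, put $c_a=\lambda(\hat p_a-\hat p_{a_0})$ if this is at least $\varepsilon_i$. Set all other costs to zero.
   - Apply Lemmas 4 and 5 with $(\varepsilon_i,\delta_i)$ and $\tau=(1-\lambda)\beta$. If a classifier is returned, store it as $\hat f$. Otherwise increase $l$ by $\Delta_i/4$.
4. Output $\hat f$.

**Theorem 1** *For every $\mathcal H$, all $\varepsilon,\delta\in(0,1/2]$ and all $b\in(0,1)$,*

$$N_{\mathcal H}(\varepsilon,\delta,b)\lesssim\frac{d_N+d_V+\ln(1/\delta)}{b\varepsilon^2}+\frac{d_{DS}}{b\varepsilon}+\frac{d_V\,\Lambda(\min\{|\mathcal Y|,1/\varepsilon\})}{\varepsilon^2}.$$

In the special case of two labels, the bound is $O((d+\ln(1/\delta))/(b\varepsilon^2))$. Compared with (1), this saves a factor $1/b$ and the logarithm, and it needs no condition on the smallest error. Unlike the empirical minimizer of Wang et al. (2020), the rule may leave $\mathcal H$.

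## 5 Optimality analysis of the sample complexity

**Theorem 2** *Let $\varepsilon,\delta,b$ be below a small absolute constant. If $\max\{d_N,d_V\}\ge4$, then*

$$N_{\mathcal H}(\varepsilon,\delta,b)\gtrsim\Psi(\varepsilon,\delta,b).$$

*For any $\mathcal H$ with $d_V=\infty$ or $d_{DS}=\infty$, the sample complexity is infinite.*

Only the last term of Theorem 1 is left unmatched. The next theorem shows that it is needed.

**Theorem 3** *Let $d$ be an integer, let $\min\{d,1/\varepsilon\}$ exceed a large absolute constant, and let $\delta\le1/4$ and $b\le1/2$. There is a finite space $\mathcal H$ with $d_N,d_{DS},d_V\le d$ and*

$$N_{\mathcal H}(\varepsilon,\delta,b)\gtrsim\frac{d\,\Lambda(\min\{d,1/\varepsilon\})}{\varepsilon^2}.$$

Since $\Lambda(\ln x)\asymp\Lambda(x)$, the three theorems give the following.

**Corollary 1** *A space is learnable by the PA if and only if $d_{DS}<\infty$ and $d_V<\infty$. Moreover, for $\varepsilon,\delta,b$ below a small absolute constant:*

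1. *If $\max\{d_N,d_V\}\ge4$ and $b\Lambda_\varepsilon\le1$, then $N_{\mathcal H}\asymp\Psi$.*
2. *If $d\ge\ln(1/\varepsilon)$, the largest sample complexity among spaces whose three dimensions are at most $d$ is of order*

$$\frac{d+\ln(1/\delta)}{b\varepsilon^2}+\frac{d\,\Lambda(1/\varepsilon)}{\varepsilon^2}.$$

## 6 Conclusion

Removing the random consistency makes multiclass learning strictly harder, and the one-versus-rest dimension measures the added difficulty. Our bounds characterize learnability by the PA and are tight up to constants in the two regimes of Corollary 1. For an individual space outside the first regime, Theorems 1 and 2 can differ by a factor of order $b\Lambda_\varepsilon$. We do not know whether this factor is needed when the dimensions stay fixed and $\varepsilon\to0$. Our rule is not computationally efficient, and efficient rules for specific spaces remain to be found.

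## Appendix: Proofs

### Tools

In (T1)–(T3), the family of sets has VC dimension at most $v$, with $v\ge1$.

**(T1)** (Blumer et al. 1989; Haussler 1995) The family has at most $(er/v)^v$ traces on $r\ge v$ points. Its pairwise differences and symmetric differences have VC dimension $O(v)$. A sample of size $O((v\ln(2/\theta)+\ln(1/\delta))/\theta)$ meets every member of probability above $\theta$, with probability at least $1-\delta$. On a finite set $R$, the family has a *$\theta$-cover*: a subfamily of size at most $(C/\theta)^v$ that approximates every member up to $\theta|R|$ points of $R$.

**(T2)** If all members lie in one event of probability $O(\beta)$, then $O((v+\ln(1/\delta))/(\beta\varepsilon^2))$ examples estimate all their probabilities within $\varepsilon\beta$, with probability at least $1-\delta$. This is the uniform bound of Talagrand (1994), applied conditionally on that event, together with Bernstein's inequality.

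**(T3)** Suppose the members are subsets of an $r$-set of size at most $\theta r$, where $\theta\le1$. Let $\xi_t$ be independent centered Bernoulli$(c)$ variables and $\ell=\ln(e/\theta)$. Then

$$\Omega:=\mathbb E\sup_E\Big|\sum_{t\in E}\xi_t\Big|\lesssim\sqrt{v\ell c\theta r}+v\ell.$$

Indeed, let $T$ be the set of successes and $U=\max_E|E\cap T|$. Symmetrization and Dudley's integral with the covers of (T1) give $\Omega\lesssim\mathbb E\sqrt{vU\ln(e|T|/U)}$. Now use $U\ln(e|T|/U)\le U\ln(1/\theta)+\theta|T|$ and $\mathbb EU\le c\theta r+\Omega$, and solve for $\Omega$.

**(T4)** If $\xi_t$ is adapted, $|\xi_t|\le3$ and $0<s\le1/6$, then

$$\exp\Big(s\sum_{t\le i}(\xi_t-\mathbb E_{t-1}\xi_t)-s^2\sum_{t\le i}\xi_t^2\Big)$$

is a supermartingale. This follows from $e^{z-z^2}\le1+z$ for $|z|\le1/2$.

**(T5)** (Pabbaraju 2026) For distributions realizable by $\mathcal H$, some learner has error at most $1/4$ with probability at least $1-\delta$, given $O(d_{DS}+\ln(2/\delta))$ examples.

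**(T6)** (Brukhim et al. 2022) Given a menu $\mu$ of size $M$, some deterministic learner has expected error $O(d_N\ln(2M)/k)$ from $k$ examples, for every distribution that is realizable by $\mathcal H$ and satisfies $Y\in\mu(X)$ almost surely.

### Proof of Lemma 1

Start with the empty menu $\mu_0$. At stage $j$, put

$$\theta=2^{-j},\qquad\delta_j=\delta2^{j-J-3},\qquad k=\lceil C(d_{DS}+\ln(1/\delta_j))\rceil.$$

By induction, $E=\{h(X)=Y\notin\mu_{j-1}(X)\}$ has probability at most $2\theta$. The menus will only grow, so we may assume $P(E)>\theta$.

Draw $2k/\theta$ examples and run (T5) on every subsequence of length $k$. This gives a set $F$ with $|F|\le(2e/\theta)^k$. With probability at least $1-2\delta_j$, at least $k$ examples lie in $E$, and the first $k$ of them produce $f^*\in F$ with $P(E,\ f^*(X)\ne Y)\le\theta/2$.

Give each member of $F$ weight 1 and process $r=80k/\theta$ fresh examples. At time $t$, let $\nu_t(x)$ contain the labels predicted at $x$ by at least a fraction $\theta^2/32$ of the weight. If $y_t\notin\nu_t(x_t)$, multiply the weight of each $f$ with $f(x_t)=y_t$ by $1/\theta$.

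The total weight grows by a factor at most $1+\theta/32$ per round. If $f^*$ is updated $m$ times, then $\theta^{-m}\le|F|e^{\theta r/32}$, so $m\le8k$.

Let $e_t=P(f^*(X)=Y\notin\nu_t(X))$, the conditional probability that $f^*$ is updated at time $t$. Then $\mathbb E\exp(\frac12\sum_te_t-m)\le1$. Hence $\sum_te_t\le18k$ with probability at least $1-\delta_j$.

Let $\nu(x)$ contain the labels lying in at least half of the sets $\nu_t(x)$. This menu has size $64/\theta^2$, and

$$P(f^*(X)=Y\notin\nu(X))\le36k/r\le\theta/2.$$

Thus $\mu_j=\mu_{j-1}\cup\nu$ has the required properties. Summing the sample sizes $82k/\theta$ and the failure probabilities $3\delta_j$ over $j$ finishes the proof. □

### Proof of Lemma 2

Take $k=\lceil Cd\ell\rceil$, so that (T6) gives error at most $1/4$. Put $T=\lceil8\ln(4/\theta)\rceil$ and draw $r=\lceil C'd\ell^3/\theta\rceil$ points, with $C'$ large.

A *code* consists of $T$ multisets, each of $k$ pairs (sample index, position in the menu). Its classifier runs (T6) on every ordering of each multiset and takes a plurality vote. Invalid inputs produce a fixed classifier. Let $F$ contain the classifiers of all codes. The logarithm of the number of codes is at most

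$$kT\ln(2erM/k)\le Cd\ell^3\ln(eC').$$

Fix $h$, and label by $h$ the sample points with $h(x)\in\mu(x)$. By (T6) and the minimax theorem, some distribution on multisets has error at most $1/4$ at each of these points, averaged over orderings. Draw $T$ multisets from it. By Hoeffding's inequality, the vote errs at each such point with probability at most $\theta/4$. So for some code, at most $\theta r/4$ sample points lie in $\{h\in\mu,\ f\ne h\}$. This is trivially true if there are no such points.

The classifier of a fixed code depends on at most $kT\le r/2$ sample points. If its error set has probability above $\theta$, then by Chernoff's bound it contains at most $\theta r/4$ of the other points with probability at most $e^{-\theta r/16}$. A union bound over codes completes the proof. □

### Proof of Lemma 3

Put $d=d_N+d_V$. Number the labels of positive cost $1,\dots,K$ in order of decreasing cost. We may assume $K\ge1$. Then $\varepsilon\le c_k\le\beta/k$ and $K\le\min\{|\mathcal Y|,1/\varepsilon\}$. Write $\xi_{t,k}=\mathbf I\{y'_t=k\}-c_k$ and $I_k(f)=\{t:f(x_t)=k\}$.

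*Blocks.* Let $K_0=0$, let $K_1$ be a large constant, and let $K_{s+1}=\lfloor\exp(K_s^{1/4})\rfloor\ge2K_s$ for $s\geq1$. There are $S\lesssim1+\log^*K$ nonempty blocks $\mathcal Y_s=\{k\le K:K_{s-1}<k\le K_s\}$. Put

$$\kappa_s=K_{s-1}+1\le1/\varepsilon,\qquad\theta_s=K_s^{-4},\qquad\ell_s=\ln(2K_s^5).$$

Then $\ell_s^3\lesssim\kappa_s^{3/4}$. Let $Z_s(h)$ be the part of the sum in the lemma with $h_t\in\mathcal Y_s$. It suffices to bound $\sum_s\mathbb E\sup_hZ_s(h)_+$.

Apply Lemma 2 to the empirical distribution of $x_1,\dots,x_n$, the constant menu $\mathcal Y_s$ and precision $\theta_s$. Say that $f$ *covers* $h$ if at most $\theta_sn$ indices have $h_t\in\mathcal Y_s$ and $f(x_t)\ne h_t$. For each $y'$, a maximizer of $Z_s$ is covered by a member of the random set $F$ with probability at least $1/2$. By Fubini's theorem, some fixed $F$ with $\ln|F|\lesssim d\ell_s^3$ therefore satisfies

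$$\mathbb E\sup_hZ_s(h)_+\le2\,\mathbb E\sup_{h\text{ covered by }F}Z_s(h)_+.$$

For $h$ covered by $f$, we split $Z_s(h)$ according to whether $f(x_t)=h_t$.

*Indices of disagreement.* They contribute at most $\theta_sn$. Over the blocks with $K_s>\varepsilon^{-1/2}$, this totals $O(\varepsilon^2n)=O(\varepsilon\beta n)$.

In any other block, fix $k$. The sets $I_k(h)\setminus I_k(f)$, over all covering pairs, have size at most $\theta_sn$. By counting traces, their VC dimension is $O(d_V+\ln|F|)$. Applying (T3) to each label bounds the expected contribution of the block by

$$CK_s\Big(\sqrt{d\ell_s^4\beta\theta_sn}+d\ell_s^4\Big).$$

These bounds sum to $O(\sqrt{d\beta n}+d/\varepsilon)$.

*Indices of agreement.* They contribute at most $W_f=\sum_{k\in\mathcal Y_s}W_{f,k}$, where

$$W_{f,k}=\sup_h\Big(\sum_{t\in I_k(h)\cap I_k(f)}(\xi_{t,k}-\varepsilon)\Big)_+.$$

Put $\theta=\beta/S$ and $\ell=\ln(e/\theta)$. Take a $\theta$-cover of the sets $I_k(h)$ on $I_k(f)$. For $u=\varepsilon/c_k\le1$, we have $\mathbb Ee^{u(\xi_{t,k}-\varepsilon)}\le e^{c_ku^2-u\varepsilon}=1$. So the expected maximum of the positive parts over the cover is $O(d_V\ell c_k/\varepsilon)$.

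Passing from a set to its representative changes the offset by at most $\varepsilon\theta|I_k(f)|$. By (T3), the largest change in the random sum has expectation $O(\sqrt{d_V\ell c_k\theta|I_k(f)|}+d_V\ell)$. Since $c_k\ge\varepsilon$,

$$\mathbb EW_{f,k}\lesssim d_V\ell c_k/\varepsilon+\varepsilon\theta|I_k(f)|.$$

The sets $I_k(f)$ are disjoint. Hence the sum over blocks of $\max_f\mathbb EW_f$ is at most

$$C\Big(\frac{d_V\beta\ln(eS/\beta)}{\varepsilon}+\varepsilon\beta n\Big)\lesssim\frac{d_V(1+\beta\Lambda_\varepsilon)}{\varepsilon}+\varepsilon\beta n.$$

*The choice of $f$.* The variable $W_f$ is a function of the independent indicators $\mathbf I\{y'_t=f(x_t)\}$ with $f(x_t)\in\mathcal Y_s$. Each has mean at most $\beta/\kappa_s$, and flipping one changes $W_f$ by at most 1. Its Doob martingale thus gives

$$\mathbb Ee^{u(W_f-\mathbb EW_f)}\le e^{u^2\beta n/\kappa_s}\qquad(0<u\le1).$$

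Consequently,

$$\mathbb E\max_{f\in F}(W_f-\mathbb EW_f)\lesssim\kappa_s^{-1/8}\sqrt{d\beta n}+d\kappa_s^{3/4}.$$

This also sums to $O(\sqrt{d\beta n}+d/\varepsilon)$. Finally, $\sqrt{d\beta n}\le\varepsilon\beta n+d/\varepsilon$. □

### Proof of Lemma 4

It suffices to obtain failure probability $O(\delta)$. Put

$$d=\lceil d_N+d_V+\ln(1/\delta)\rceil,\qquad J=\lceil\log_2(1/\varepsilon)\rceil,\qquad n=\lceil C(d/\beta+d_V\Lambda_\varepsilon)/\varepsilon^2\rceil.$$

Let $B=\beta n$ and $B'=(\beta+Q(h^*))n$. Since $G(h^*)\ge0$, (2) gives $\rho Q(h^*)\le4\beta$, so $\rho B'\lesssim B$. Let $\mathcal S$ be the family of sets $\{h\ne0\}$, whose VC dimension is at most $d_V$.

**Step 1: pilot samples.** Discarding examples with label 0 gives examples from $P^-=P(\cdot\mid Y\ne0)$. Apply Lemma 1 to $P^-$, and then Lemma 2 to each $\mu_j$ with $\theta=2^{-j}$. We obtain sets $F_j$ with $\ln|F_j|\lesssim dj^3$, containing classifiers $f^j$ with

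$$P^-(h^*(X)=Y\ne f^j(X))\le2^{1-j}.$$

Also draw a set $T_j$ of $O(dj2^j)$ points from $P^-$. By (T1), $\mathcal S$ has $e^{O(dj)}$ traces on $T_j$. Except with probability $e^{-dj}$, members with equal trace differ on $P^-$-mass at most $2^{-j}$.

All this succeeds with probability $1-O(\delta)$ and uses $O((d_{DS}/\varepsilon+d/\varepsilon^2)/\beta)$ examples of $P$.

Now draw the main sample $Z_t=(X_t,Y_t)$, $t\le2n$. Call an example *minor* if its label is not 0. By Chernoff's bound and (T2), with probability $1-O(\delta)$ the following hold for all $j\le J$:

- (a) There are $O(B)$ minor examples, and $O(B')$ examples with $h^*(x)\ne0$.
- (b) There are $O(2^{-j}B)$ minor examples with $h^*(x)=y\ne f^j(x)$.
- (c) Any two members of $\mathcal S$ with equal trace on $T_j$ differ on $O(2^{-j}B)$ minor examples.

**Step 2: approximating sequences.** Fix any points $x_1,\dots,x_i$ with $i\le2n$, and view members of $\mathcal S$ as sets of indices. For each trace on $T_j$, choose a smallest member $S'$ with that trace. Also choose a $2^{-j}$-cover, on $S'$, of the members with that trace.

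For each $S''$ in this cover and each $f\in F_j$, form a sequence $\phi$. Off $S'\cap S''$, put $\phi_t=0$. On $S'\cap S''$, put $\phi_t=f(x_t)$, replacing the value 0 by $a_0$. Let $\Phi_j$ collect these sequences, so $\ln|\Phi_j|\lesssim dj^3$. Let $\Phi_0$ contain only the zero sequence.

Call $(h,y)\in\mathcal H\times\mathcal Y^i$ *admissible* if for each $0\le j\le J$ some $\phi^j\in\Phi_j$ satisfies

$$\sum_t\Big[\mathbf I\{y_t\ne0,h_t\ne0,\phi^j_t=0\}+\mathbf I\{h_t=y_t\ne0,\phi^j_t\ne y_t\}+\rho\,\mathbf I\{h_t=0,\phi^j_t\ne0\}\Big]\le C_12^{-j}B.\tag{3}$$

Under (a)–(c), and for $C_1$ large, $h^*$ is admissible on every subsample of the main sample, in every order. For $j=0$, this follows from (a). For $j\geq1$, use the trace of $S=\{h^*\ne0\}$, its representative $S''$, and $f^j$. The first two terms of (3) are controlled by (b) and (c). The third sums to at most $\rho2^{-j}|S'|\le\rho2^{-j}|S|\lesssim2^{-j}B$.

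**Step 3: an online strategy.** We claim that some randomized strategy, knowing $x_1,\dots,x_i$ and choosing $\hat y_t$ after seeing $y_1,\dots,y_{t-1}$, satisfies

$$\sum_t\mathbb E\,g(\hat y_t,y_t)\ge\sum_t\big[g(h_t,y_t)-\varepsilon\mathbf I\{h_t\ne0\}\big]-O(\varepsilon B)\tag{4}$$

for all admissible $(h,y)$.

Restrict predictions to the finite set $\mathcal A$ consisting of $0$, $a_0$ and the labels used in the $\Phi_j$. Strategies then form a compact convex set. By the minimax theorem and compactness, it suffices to prove (4) in expectation when $(h,y)$ has a known, finitely supported distribution on admissible pairs.

Let $\eta_t$ be the conditional law of $y_t$ given the earlier labels. Predict a label in $\mathcal A$ maximizing $\mathbb E_{t-1}g(a,y_t)$, and let $\bar\Gamma$ be the sum of these maxima. The expected total gain is $\mathbb E\bar\Gamma$. Define

$$\omega_t=\Big(1-\frac{c_{y_t}}{\eta_t(y_t)}\Big)_+,\qquad\gamma_t(a)=\mathbf I\{a\ne0\}\big(\mathbf I\{y_t\ne0\}-\rho+\omega_t\mathbf I\{y_t=a\}\big),$$

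and $\Gamma(\phi)=\sum_t\gamma_t(\phi_t)$. The sum on the right of (4) equals $\Gamma(h)+R$, where

$$R=\sum_{t:\,h_t\ne0}\big((1-\omega_t)\mathbf I\{y_t=h_t\}-c_{h_t}-\varepsilon\big).$$

*The term $R$ is random consistency.* Using fresh randomness, call round $t$ lucky with probability $1-\omega_t$. Given the past, the round is lucky with label $a$ with probability $\min\{\eta_t(a),c_a\}\le c_a$. Set $y'_t=y_t$ in lucky rounds. In other rounds, draw $y'_t$ from the normalized remainder of the law in Lemma 3.

Then $y'_t$ has that law conditionally on the past, so the $y'_t$ are independent. Moreover,

$$\mathbb P(y'_t=h_t\mid h,y)\ge(1-\omega_t)\mathbf I\{y_t=h_t\}.$$

Terms of $R$ with $c_{h_t}=0$ are negative. Lemma 3 therefore gives $\mathbb ER\lesssim\varepsilon B$.

*The term $\Gamma(h)$.* We have $\mathbb E_{t-1}[\omega_t\mathbf I\{y_t=a\}]=(\eta_t(a)-c_a)_+$. So $\mathbb E_{t-1}\gamma_t(a)$ is at most the conditional gain of either $a$ or $a_0$. Hence every fixed $\phi\in\Phi_j$ satisfies

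$$\sum_t\mathbb E_{t-1}\gamma_t(\phi_t)\le\bar\Gamma.\tag{5}$$

Put $s_j=\varepsilon2^{j/2}\le1/6$. For $(\phi,\phi')\in\Phi_j\times\Phi_{j-1}$, write $\xi_t=\gamma_t(\phi_t)-\gamma_t(\phi'_t)\in[-3,3]$. Let

$$\Xi_j=\max_{\phi,\phi'}\Big(\sum_t(\xi_t-\mathbb E_{t-1}\xi_t)-s_j\sum_t\xi_t^2\Big)_+.$$

By (T4), $\mathbb E\Xi_j\lesssim dj^3/s_j$. Thus $\sum_j\mathbb E\Xi_j\lesssim d/\varepsilon\lesssim\varepsilon B$.

Take the sequences $\phi^j$ of (3). Let $m$ be the first $j$ with $\Gamma(\phi^j)\ge\Gamma(h)$, or $J$ if there is none, and put $W=(\Gamma(\phi^m)-\Gamma(h))_+$. The left side of (3) bounds $\sum_t(\gamma_t(h_t)-\gamma_t(\phi^j_t))_+$. Therefore $\Gamma(\phi^m)\ge\Gamma(h)+W-C_1\varepsilon B$, and for $j\le m$,

$$\sum_t|\gamma_t(\phi^j_t)-\gamma_t(h_t)|\le2C_12^{-j}B+W\,\mathbf I\{j=m\}.$$

So for $1\le j\le m$, the pair $(\phi^j,\phi^{j-1})$ has $\sum_t\xi_t^2\le O(2^{-j}B)+3W\mathbf I\{j=m\}$. Telescoping up to $m$ and using (5),

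$$\Gamma(\phi^m)-\bar\Gamma\le\sum_j\Xi_j+O(\varepsilon B)+W/2.$$

It follows that $\mathbb E[\Gamma(h)-\bar\Gamma]\lesssim\varepsilon B$, which proves (4).

**Step 4: the randomized classifier.** For $n<i\le2n$, define $\pi_i(\cdot\mid x)$ as follows. Arrange $X_1,\dots,X_{i-1},x$ in uniformly random order, give the strategy the labels preceding $x$, and take the law of its prediction at $x$. Let $\pi$ be the average of the $\pi_i$.

Put $U_i=\sum_a\pi_i(a\mid X_i)g(a,Y_i)\in[-1,2]$. Its conditional mean given $Z_1,\dots,Z_{i-1}$ is $G(\pi_i)$. Let $V_i$ be its conditional mean given the multiset $\{Z_1,\dots,Z_i\}$ and $Z_{i+1},\dots,Z_{2n}$. By exchangeability, $iV_i$ is the strategy's expected total gain on a random ordering of $Z_1,\dots,Z_i$. Since $\pi_i$ is symmetric in its training examples, the $U_i-V_i$ are martingale differences in reverse time.

Apply (T4) with $s=\varepsilon$ and Ville's maximal inequality to the negatives of the summands in (4) for $h^*$. By (a), their squares sum to $O(B')$. Together with (4), this gives, with probability $1-O(\delta)$,

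$$\sum_iV_i\ge nG(h^*)-O(\varepsilon B').\tag{6}$$

Apply (T4) also in reverse and in forward time. With probability at least $1-2\delta$,

$$\sum_i(V_i-U_i)\le\varepsilon\sum_iU_i^2+\frac d\varepsilon,\qquad\sum_i(U_i-G(\pi_i))\le\varepsilon\sum_iU_i^2+\frac d\varepsilon.\tag{7}$$

Since $U_i\le0$ when $Y_i=0$, we have $U_i^2\le8\,\mathbf I\{Y_i\ne0\}-2U_i$. Combining this with (a), (6), $G(h^*)\ge0$ and the first inequality of (7) gives

$$\sum_iU_i^2\le O(B')+2\varepsilon\sum_iU_i^2.$$

Hence $\sum_iU_i^2\lesssim B'$. Now (6) and (7) yield $nG(\pi)\ge nG(h^*)-O(\varepsilon B')$. □

### Proof of Lemma 5

Order the labels linearly so that $w(a)=(\rho+c_a)\mathbf I\{a\ne0\}$ is nondecreasing. For $u\in(0,1)$, let $f_u(x)$ be the $u$-quantile of $\pi(\cdot\mid x)$. Then $\int_0^1G(f_u)\,du=G(\pi)$, so some $u$ has $G(f_u)\ge G(\pi)$.

Attach an independent uniform $\zeta\in[0,1]$ to each example and put $E_u=\{\zeta<w(f_u(X))\}$. Then

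$$G(f_u)=P(Y\ne0,f_u(X)\ne0)+P(Y\ne0,f_u(X)=Y)-P(E_u).$$

Let $\hat G$ be the empirical version. Return any $f_u$ with $\hat G(f_u)\ge\tau$, and reject if there is none.

For a fixed example, each of the three events holds on an interval of values of $u$. So the three families have VC dimension $O(1)$. By (T2), each of the first two terms is estimated within $\varepsilon\beta/3$, uniformly in $u$. Their true sum and their empirical sum are both at most $5\beta$.

The sets $E_u$ form a chain. Those of probability at most $20\beta$ have a union of probability at most $20\beta$, so (T2) estimates them within $\varepsilon\beta/3$. The others contain a common event of probability at least $20\beta$, whose frequency is at least $10\beta$ by Chernoff's bound.

Thus, for every $u$, either $|\hat G(f_u)-G(f_u)|\le\varepsilon\beta$ or both values are negative. Since $\tau\ge0$, both claims follow. □

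### Proof of Theorem 1

Apply (T2) to the individual labels other than a most probable one, and to their union. With probability at least $1-\delta/2$, we get $\max_a|\hat p_a-p_a|\le\varepsilon_Ib(P)$. On this event,

$$b(P)/2\le\beta\le2b(P),\qquad\beta/2\le P(Y\ne0)\le2\beta,\qquad p_a\le2/3\quad(a\ne0).$$

So every $f$ has $\beta\le2D(f)$ and $Q(f)\le3D(f)$. Since $\lambda\in[0,1]$, the parameters of each stage meet the assumptions of Lemmas 4 and 5.

Before small costs are set to zero, (2) equals

$$(\mathbf I\{y=a\}-\lambda\hat p_a)-(\mathbf I\{y=0\}-\lambda\hat p_0).$$

Setting them to zero changes $G(f)$ by at most $\varepsilon_iQ(f)$. Taking expectations, every $f$ satisfies

$$\big|G(f)-\tau-D(f)(\lambda-PL(f))\big|\le5\varepsilon_iD(f).\tag{8}$$

Two conclusions hold at stage $i$ with probability at least $1-2\delta_i$.

First, by Lemma 5 and (8), a returned classifier has $PL(f)\le\lambda+7\varepsilon_i\le\lambda+\Delta_i/4$.

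Second, suppose some $h\in\mathcal H$ has $PL(h)\le\lambda-\Delta_i/4$. Then (8) gives

$$G(h)\ge\tau+\tfrac15(C_2-5)\,\varepsilon_i(\beta+Q(h)).$$

For $C_2$ large, Lemma 4 gives $G(\pi)\ge\tau+\varepsilon_i\beta$, so the stage does not reject.

By induction, after stage $i$ we have $l\le\inf_{\mathcal H}PL$ and $PL(\hat f)\le l+(3/4)^i$. The output therefore has excess pure loss at most $\varepsilon$. The total failure probability is at most $\delta$. Stage $I-k$ uses $O((k+1)(3/4)^kN_*(\varepsilon,\delta,b))$ examples, and these sizes sum to $O(N_*(\varepsilon,\delta,b))$. □

### Proof of Theorem 2

Assume $b\le1/20$ and $\delta<1/8$. Put $\gamma=C\varepsilon\le1/16$, with $C$ large.

*A common scheme.* For a number $\lambda$, define the score $s_x(a)=P(Y=a\mid x)-\lambda p_a$. Then

$$\mathbb E\,s_X(f(X))=1-\lambda+D(f)(\lambda-PL(f)).$$

Suppose that $p_0=1-b$, that $h\in\mathcal H$ maximizes the score pointwise, and that

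$$\mathbb E[s_X(h(X))-s_X(0)]=(1-\lambda)b.\tag{9}$$

Then $PL(h)=\lambda$, and for every $f$,

$$D(f)(PL(f)-\lambda)=\mathbb E[s_X(h(X))-s_X(f(X))].\tag{10}$$

We construct such pairs $(P_\sigma,h_\sigma)$, $\sigma\in\{\pm1\}^m$, with $0\le\lambda\le3/4$ and the following properties:

- A point $x_0$ has mass at least $1-b$, and $h_\sigma(x_0)=0$.
- Each classifier determines a guess $\hat\sigma$, and each wrong coordinate adds at least $\gamma b/(4m)$ to (10).
- Distributions whose indices differ in one coordinate have Kullback–Leibler divergence $O(\gamma^2b/m)$.

At $x_0$, the score of 0 exceeds every other score by at least $1/4-2b/(1-b)\ge1/8$. An $\varepsilon$-optimal $f$ therefore has $f(x_0)=0$, and hence $D(f)\le2b$. By (10), its guess has at most $m/8$ wrong coordinates.

So a successful learner has at most $m/4$ wrong coordinates in expectation. Assouad's lemma gives $N\gtrsim m/(b\varepsilon^2)$. With $m=1$, the Bretagnolle–Huber inequality gives $N\gtrsim\ln(1/\delta)/(b\varepsilon^2)$. See Tsybakov (2009) for both inequalities.

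*First family.* Suppose that, for some label 0, the sets $h^{-1}(0)$ shatter $2m+2$ points $x_0,x_*,x_1^\pm,\dots,x_m^\pm$. Choose $h_\sigma$ that is nonzero, among these points, exactly at $x_*$ and the $x_i^{\sigma_i}$. Let $\mathcal Z$ be the finite set of nonzero labels so used, and $z=|\mathcal Z|$. Given $Y\ne0$, let $Y$ be uniform on $\mathcal Z$ and independent of $X$. Put

$$\lambda=\frac34,\qquad t=\lambda b+\frac{z}{4(z+1)}.$$

Give each $x_i^\pm$ mass $b/(4m)$ and set $P(Y\ne0\mid x_i^\pm)=t\pm\sigma_i\gamma$. At $x_*$, let $Y\ne0$ surely, and give this point mass

$$\frac{b\,(z/(z+1)-\gamma)}{4(1-t)}\in(0,b/2].$$

Place all remaining mass at $x_0$, in such a way that $p_0=1-b$.

At a point with $P(Y\ne0\mid x)=e$, each $a\in\mathcal Z$ has

$$s_x(a)=(e-\lambda b)/z,\qquad s_x(a)-s_x(0)=(1+1/z)(e-t).$$

Off $x_0$, this score is nonnegative, while labels outside $\mathcal Z\cup\{0\}$ have score zero. So $h_\sigma$ maximizes the score, and the mass of $x_*$ gives (9). Guess $\hat\sigma_i=+1$ exactly when $f(x_i^+)\ne0$; a wrong guess loses at least $\gamma$ in score at that point. The divergence bound holds because $t\pm\gamma\in[1/16,1/2]$.

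*Second family.* Suppose the hypotheses with $h(x_0)=0$ realize $\prod_{i\le m}\{a_i,a'_i\}$ on $x_1,\dots,x_m$, where $a_i\neq a_i'$ are both nonzero. Give each $x_i$ mass $w=b/(4m)$. Prescribe $p_a=2w\,|\{i:a\in\{a_i,a'_i\}\}|$ for $a\ne0$, so that $p_0=1-b$. At $x_i$, let $Y=a_i$ with probability

$$\tfrac12+\tfrac\lambda2(p_{a_i}-p_{a'_i})+\sigma_i\gamma,$$

and let $Y=a'_i$ otherwise. Place the remaining mass of every label at $x_0$.

The two labels at $x_i$ have scores $\frac12-\frac\lambda2(p_{a_i}+p_{a'_i})\pm\sigma_i\gamma>0$, and all other scores there are nonpositive. Let $h_\sigma$ pick the better label. If $\bar p\le b/2$ is the average of $(p_{a_i}+p_{a'_i})/2$, then (9) holds for

$$\lambda=\frac{7/2-\gamma}{5-b-\bar p}\le\frac34.$$

Guess $\hat\sigma_i=+1$ exactly when $f(x_i)=a_i$; a wrong guess loses at least $2\gamma$ in score. Flipping $\sigma_i$ changes four atoms by $2\gamma w$, and each has mass at least $w/3$. This gives the divergence bound.

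*Choosing the family.* The first family allows $m=\lfloor d_V/2\rfloor-1$. For the second, take a Natarajan-shattered set, one of its points $x_0$, and one of the two labels at $x_0$ as 0. The points whose pair contains 0 are shattered by the sets $h^{-1}(0)$. So the second family allows $m=d_N-d_V$. If $\max\{d_N,d_V\}\ge4$, one of these values is at least 1 and of order $d_N+d_V$. If either dimension is infinite, $m$ can be arbitrarily large.

*The DS term.* If $d_{DS}\le2$, this term is dominated by the confidence term. Otherwise take a pseudo-cube on $m+2$ points, and a pattern whose first two labels differ. Call its first label 0. The patterns sharing these two labels form a pseudo-cube on the other $m$ points.

Label the data by a uniformly random such pattern. Give the second point mass $b$, each of the last $m$ points mass $64\varepsilon b/m$, and the first point the rest. Then $b\le b(P)\le2b$, and the best pure loss is zero.

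With $Y'$ an independent copy of $Y$,

$$D(f)=P(f(X)\ne Y')\le L(f)+4b.$$

So $PL(f)\le\varepsilon$ forces $L(f)\le8\varepsilon b$, which allows at most $m/8$ errors on the last $m$ points.

If $N\le m/(128\varepsilon b)$, each of these points is unseen with probability at least $1/2$. Given all other labels, its label is uniform on at least two values. The expected number of errors is then at least $m/4$, which contradicts $\delta<1/8$. Taking $m=d_{DS}-2$, or $m$ arbitrarily large if $d_{DS}=\infty$, completes the proof. □

### Proof of Theorem 3

*The space.* Let $q\ge5$ be prime. Define disjoint label sets $\mathcal Y_1,\dots,\mathcal Y_{q+1}$ recursively: with $I_s=\bigcup_{r<s}\mathcal Y_r$, let $\mathcal Y_s$ be a copy of the vector space $\mathbb F_q^{I_s}$. Labels in $\mathcal Y_s$ have *level* $s$. Put $K=|I_{q+1}|$, so that $\log^*K\lesssim q$.

Take the largest prime $q$ with $8K\le\min\{d,1/\varepsilon\}$. By Bertrand's postulate,

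$$\ln q\gtrsim\Lambda(\min\{d,1/\varepsilon\}).$$

A point $x$ consists of $z\in\mathbb F_q^d$ and pairs $(u_s,v_s)\in\mathcal Y_s\times\mathbb F_q$ for $s\le q$. Put $u_{q+1}=0$. A parameter $\theta$ consists of a vector $\theta_e\in\mathbb F_q^d$ for each $e\in I_{q+1}$. The *candidate* at level $s$ is

$$a_s(x)=u_s+(\langle\theta_e,z\rangle)_{e\in I_s}\in\mathcal Y_s.$$

Level $s\le q$ *fires* if $v_s=\langle\theta_{a_s(x)},z\rangle$, and level $q+1$ always fires. Let $h_\theta(x)$ be the candidate of the first level that fires.

*The dimensions.* At a given point $x$, a label of level $s$ determines $\langle\theta_e,z\rangle$ for all $e\in I_s$. These values determine the candidates up to level $s$, and which earlier levels fire.

Suppose there is a pseudo-cube on more than $d$ points. Choose a pattern with the largest sum of levels, and order the points by decreasing level. Some $z_i$ lies in the span of its predecessors. Let $s$ be the level at point $i$. A neighbor in coordinate $i$ has the same labels at the predecessors. By linearity, it has the same values $\langle\theta_e,z_i\rangle$ for $e\in I_s$. Its label at point $i$ is thus unchanged or of higher level, and both are impossible. Hence $d_N\le d_{DS}\le d$.

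Next, suppose $h_\theta=a$ on $d+1$ points, where $a$ has level $s$. Some $z_i$ lies in the span of the others. Any hypothesis equal to $a$ at the other points has the same inner products there for $e\in I_s$, and also for $e=a$ if $s\le q$. By linearity, it equals $a$ at point $i$ too. Hence $d_V\le d$.

*The distributions.* Let $U$ be the uniform distribution on points and $\Delta=8\varepsilon$. For $a\in\mathcal Y_s$ with $s\le q$, put

$$p_a=\frac1{q|\mathcal Y_s|},\qquad\psi_a^\theta(x)=\mathbf I\{a_s(x)=a\}\Big(\mathbf I\{v_s=\langle\theta_a,z\rangle\}-\frac1q\Big).$$

For labels of level $q+1$, put $p_a=\psi^\theta_a=0$. Let $P_{\rm null}=U\otimes p$, and let $P_\theta$ have density $1+\Delta\psi^\theta_y(x)/p_y$ with respect to it. This is nonnegative because $\Delta K\le1$. Since $\mathbb E_U\psi_a^\theta=0$, the label marginal of $P_\theta$ is $p$, so $b(P_\theta)\ge4/5$.

With $\psi=\sum_a\psi_a^\theta$, we have under $P_\theta$

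$$A(f)-RA(f)=\Delta\,\mathbb E_U\big[\psi^\theta_{f(x)}(x)-p_{f(x)}\psi(x)\big].$$

Under $U$, the first $q$ levels fire independently with probability $1/q$. Hence $\mathbb E_U\psi^2\le1$, and

$$PA(h_\theta)\ge\Delta\big[(1-1/q)(1-1/e)-1/q\big]\ge\Delta/4=2\varepsilon.$$

A successful output therefore has $A-RA\ge4\varepsilon/5=\Delta/10$. Under $P_{\rm null}$, every classifier has $A-RA=0$.

*From learning to testing.* Run a successful learner on $N$ examples. On $n'=\lceil4000/\Delta^2\rceil$ further examples, compare the mean of $\mathbf I\{\hat f(X)=Y\}-p_{\hat f(X)}$ with $\Delta/20$. By Chebyshev's inequality, this test errs with probability at most $1/10$ under $P_{\rm null}$, and at most $\delta+1/10$ under each $P_\theta$.

Thus the uniform mixture of the $P_\theta^{N+n'}$ is at total variation distance more than $1/2$ from $P_{\rm null}^{N+n'}$. Its $\chi^2$-divergence from that law therefore exceeds 1.

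*The second moment.* Let $\theta,\theta'$ be independent and uniform, and let $W_s=\mathrm{span}\{\theta_e-\theta'_e:e\in I_s\}$. The two candidates at level $s$ coincide exactly when $z\perp W_s$. On that subspace, $\langle\theta_a-\theta'_a,z\rangle$ vanishes if $\theta_a-\theta'_a\in W_s$, and is uniform otherwise. Averaging over $u_s$, $v_s$ and $z$ gives, for $a\in\mathcal Y_s$,

$$\frac{\mathbb E_U[\psi_a^\theta\psi_a^{\theta'}]}{p_a}=\Big(1-\frac1q\Big)q^{-\dim W_s}\,\mathbf I\{\theta_a-\theta'_a\in W_s\}.$$

With $t=(N+n')\Delta^2$, it follows that

$$1+\chi^2\le\mathbb E\exp\Big(t\sum_{s\le q}\sum_{a\in\mathcal Y_s}q^{-\dim W_s}\,\mathbf I\{\theta_a-\theta'_a\in W_s\}\Big).$$

Given the earlier levels, the differences at level $s$ are independent and uniform. By convexity, each contributes a factor

$$1+q^{\dim W_s-d}\big(\exp(tq^{-\dim W_s})-1\big)\le1+q^{-d}e^t.$$

Hence $2<\exp(Kq^{-d}e^t)$, and so $t\ge d\ln q-\ln(2K)$. Since $2K\le d$, $n'\Delta^2\le4001$ and $d$ is large, we obtain $N\gtrsim d\ln q/\varepsilon^2$. □
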